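\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Staircase in the Worst-Case Redundancy of Binary Function-Correcting Codes, and Monomial Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function-correcting code (FCC) appends parity bits to a $k$-bit message so that a prescribed function of the message survives $t$ errors. In this paper, we ask how much redundancy the hardest function with $E$ values needs, and whether the monomial mappings $f(x)=x^n$ over $\F_{2^k}$ are among the hardest. Let $t$ be fixed and $E=k^{a+o(1)}$, where $0<a<t$ and $a$ is not an even integer. We show that the worst-case redundancy is
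\[
\log E+\bigl(t-\lceil a/2\rceil\bigr)\log\log E+O(1).
\]
Earlier bounds placed the second coefficient between $t-\lceil a\rceil$ and $t-1$. We further show that, in this range, every monomial mapping with $E$ values attains the worst case up to an additive constant, in every basis of $\F_{2^k}$.
\end{abstract}

\section{Introduction}

A receiver often needs one attribute of a message more reliably than the message itself. Function-correcting codes (FCCs), introduced by Lenz et al.~\cite{lenz}, are systematic codes that protect a value $f(x)$ against $t$ errors. Their redundancy has since been studied for linear functions~\cite{premlal}, weight functions~\cite{ge}, locally bounded functions~\cite{local} and larger fields~\cite{ly}, and non-systematic encodings are considered in~\cite{nonsys}. Jagatti and Rajan~\cite{source} studied the monomial mappings $f(x)=x^n$ and obtained a Plotkin-type lower bound for them; see also~\cite{wg}.

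The Hamming metric on $\F_{2^k}$ depends on a basis, but the bound of~\cite{source} does not. The reason is that every nonzero difference occurs equally often inside the preimage sets of a monomial. This suggests that monomials offer a code designer no geometry to exploit. We therefore ask: \emph{is $x^n$ as hard to protect as any function with the same number of values, and how hard is that?}

The closest earlier bounds are those of~\cite{lenz}. Let $N(E,\delta)$ be the least length of a binary code with $E$ words and minimum distance $\delta$. Every function with $E$ values can be protected with $N(E,2t)$ parity bits. If all $E$ values occur in one ball of radius $s\le t$, then $N(E,2t+1-2s)$ bits are necessary. Fix $t$ and let $E=k^a$. For $a\ge t$, the second bound and BCH codes show that the worst case is $t\log k+O(1)$. For $a<t$, the worst case has leading term $\log E$, and the coefficient of $\log\log E$ lies between $t-\lceil a\rceil$ and $t-1$. We show that neither end is correct in general.

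Our contributions, all for binary codes and fixed $t$, are the following. Here $1\le s\le t$ and $\varepsilon>0$ are fixed and $k$ is large.
\begin{itemize}
\item If $s\ge2$ and $E\ge k^{2s-2+\varepsilon}$, every function with $E$ values can be protected with $N(E,2t+1-2s)+8t$ parity bits. This saves $(s-1)\log\log E-O(1)$ bits over $N(E,2t)$ (Theorem~\ref{thm:upper}).
\item A monomial mapping with $M$ nonzero values, where $3\le M\le k^{\min(2s,t)-\varepsilon}$, needs $N(M,2t+1-2s)-O(1)$ parity bits in every basis. This holds although a ball of radius $s$ contains only $O(k^s)$ messages (Theorem~\ref{thm:lower}).
\item The two bounds determine the worst case up to an additive constant when $0<a<t$ and $a$ is not an even integer, and show that monomials attain it (Theorem~\ref{thm:main}).
\end{itemize}

Several tools are borrowed. The construction is in the spirit of cuckoo hashing~\cite{cuckoo}. The lower bound follows the transference idea of Green and Tao~\cite{gt}, in which a subset of a sparse pseudorandom set is replaced by a bounded function. It also uses truncated inclusion--exclusion~\cite{eglnv}, the trace method~\cite{fk} after deletion of atypical vertices~\cite{fo}, the repeated Cauchy--Schwarz argument of~\cite{bns}, and a commutativity argument modelled on Pl\"unnecke's inequality~\cite{tv}.

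\subsection{Notations}
Logarithms are to base $2$. Hamming weight and distance are denoted by $w_H$ and $d_H$, and $V(r,u)=\sum_{i\le u}\binom ri$. The indicator function of a set $X$ is $\one_X$. Throughout, integers $1\le s\le t$ and a real number $0<\varepsilon<1$ are fixed. All constants, and the meaning of ``$k$ large'', depend only on these. A quantity is \emph{negligible} if it is $O(k^{-c})$ for some constant $c>0$.

\section{Preliminaries}

\subsection{Function-Correcting Codes}
\begin{definition}[\cite{lenz}]
An encoding $\mathcal E(x)=(x,p(x))$ with $p:\F_2^k\to\F_2^r$ is an $(f,t)$-FCC if $d_H(\mathcal E(x),\mathcal E(x'))\ge2t+1$ whenever $f(x)\ne f(x')$. The least possible $r$ is the optimal redundancy $r_f(k,t)$.
\end{definition}

\begin{definition}
The \emph{worst-case redundancy} $r^*(k,t,E)$ is the maximum of $r_f(k,t)$ over all functions $f$ on $\F_2^k$ with at most $E$ values.
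\end{definition}

The Hamming bound and shortened BCH codes~\cite{ms} give, for fixed $u\ge0$ and all $E\ge3$,
\begin{equation}\label{eq:N}
N(E,2u+1)=N(E,2u+2)-1=\log E+u\log\log E+O(1).
\end{equation}

\subsection{Monomial Mappings}
We identify $\F_{2^k}$ with $\F_2^k$ through an arbitrary basis. For $f(x)=x^n$ with $n\ge1$, put $\ell=\gcd(n,2^k-1)$ and $M=(2^k-1)/\ell$. Then $f$ has $M$ nonzero values, and their preimage sets are the cosets of the multiplicative subgroup of order $\ell$~\cite{source}.

\begin{lemma}\label{lem:weil}
Let $x_1,\dots,x_b\in\F_{2^k}$ be distinct, and let $v_1,\dots,v_b$ be nonzero values of $f(x)=x^n$. For uniformly random $x_0\in\F_{2^k}$,
\[
\bigl|\Pr\bigl(f(x_0+x_i)=v_i\text{ for all }i\bigr)-M^{-b}\bigr|\le b\,2^{-k/2}.
\]
\end{lemma}
\begin{proof}
Choose $y_i$ with $f(y_i)=v_i$. The indicator of $f(y)=v_i$ is $M^{-1}\sum_\chi\chi(y/y_i)$, where $\chi$ runs over the multiplicative characters of order dividing $M$, all extended by $\chi(0)=0$. Expand the product of the $b$ indicators. The tuple of trivial characters contributes $M^{-b}(1-b2^{-k})$. Weil's bound~\cite[Theorem 5.41]{ln} states that $|\sum_y\prod_{i\le b'}\chi_i(y+x_i)|\le(b'-1)2^{k/2}$ for $b'\ge1$ nontrivial characters and distinct $x_i$. Hence every other tuple contributes at most $M^{-b}b2^{-k/2}$ in absolute value.
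\end{proof}

\section{Upper Bound for Arbitrary Functions}

In this section we encode the function value with one of eight codebooks, chosen separately for each message.

\begin{theorem}\label{thm:upper}
Let $s\ge2$, let $k$ be large, and let $E\ge k^{2s-2+\varepsilon}$. Every function $f$ on $\F_2^k$ with at most $E$ values satisfies
\[
r_f(k,t)\le N(E,2t+1-2s)+8t.
\]
\end{theorem}
\begin{proof}
Take the values in $\{1,\dots,E\}$. Let $\mathcal C$ be a code with $E$ words, distance $2t+1-2s$ and length $r_0=N(E,2t+1-2s)$. Choose independent uniformly random bijections $c_1,\dots,c_8$ from the values to $\mathcal C$. Call distinct values $v,v'$ \emph{$i$-close} if $d_H(c_i(v),c_i(v'))<2t$. Two messages are in \emph{$i$-conflict} if their distance is at most $2s-2$ and their values are $i$-close.

Put $\theta=2V(r_0,2t)/E=O((\log E)^{2t}/E)$. Consider a forest on at most $k$ values, with each edge labelled by an index $i$. Reveal the codewords of its vertices one vertex at a time, parents first. Since $E-k\ge E/2$, each edge joins $i$-close values with conditional probability at most $\theta$. We use this to show that the following hold with probability $1-o(1)$.
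\begin{enumerate}
\item[(a)] There is no tree of conflicts on $k$ messages with distinct values.
\item[(b)] There is no nonempty set of fewer than $k$ values in which every value has, for every $i$, an $i$-close value in the set.
\end{enumerate}

Each message has at most $k^{2s-2}$ others within distance $2s-2$, and there are at most $4^{k-1}$ rooted plane trees on $k$ vertices. So the expected number of trees violating (a) is at most $2^k(32k^{2s-2}\theta)^{k-1}=o(1)$.

A set of $b$ values violating (b) carries, for each $i$, a forest of $\lceil b/2\rceil$ pairs that are $i$-close. For one $i$ this has probability at most $(\mathrm eb\theta)^{\lceil b/2\rceil}\le E^{-b/4}$, because $E\ge k^{2+\varepsilon}$. So (b) fails with probability at most $\sum_{b\ge1}E^bE^{-2b}=o(1)$.

Fix bijections satisfying (a) and (b). We claim that every nonempty set $Y$ of messages contains a message that, for some $i$, has no $i$-conflict in $Y$. Suppose not, and take a maximal tree of conflicts in $Y$ with distinct values. By (a), it has fewer than $k$ vertices. Each vertex has an $i$-conflict in $Y$ for every $i$. By maximality, the value of the conflicting message already occurs in the tree. The values of the tree then contradict (b).

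Using the claim, remove the messages one at a time, and give each message $x$ an index $i(x)$ for which it has no conflict among the remaining messages. Let $p(x)$ consist of $c_{i(x)}(f(x))$ and $2t$ copies of the four-bit tag $(i(x),\,w_H(x)\bmod 2)$.

Let $f(x)\ne f(x')$. If the tags differ, the codewords are at distance at least $2t+1$. Otherwise $i(x)=i(x')=i$ and $d_H(x,x')$ is even. If $d_H(x,x')\ge2s$, the code $\mathcal C$ supplies the remaining $2t+1-2s$. If $d_H(x,x')\le2s-2$, the two values are not $i$-close, so the parities differ in at least $2t$ places. This completes the proof.
\end{proof}

\section{Lower Bound for Monomial Mapping Functions}

\begin{theorem}\label{thm:lower}
Let $k$ be large and $3\le M\le k^{\min(2s,t)-\varepsilon}$. Let $f(x)=x^n$ have $M$ nonzero values on $\F_{2^k}$. Then, in every basis, $r=r_f(k,t)$ satisfies
\begin{equation}\label{eq:lower}
2^r\ge\tfrac14\,M\,V(r,t-s).
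\end{equation}
The same holds for a fraction $1-o(1)$ of all functions from $\F_2^k$ to a set of size $M$.
\end{theorem}

We may assume that $2s\le t+1$, since otherwise replacing $s$ by $\lceil t/2\rceil$ keeps the hypothesis and strengthens the conclusion. Put
\[
j=\min(2s,t)\in\{2s-1,2s\}.
\]

The plan is as follows. Let $A$ consist of the messages whose parity is within distance $t-s$ of a given word. We show that $A$ has density $O(1/M)$ in a suitable subcube. Points of $A$ within distance $2s$ have equal values. This alone is not enough, because a BCH code of distance $2s+1$ has the same property and can be much denser. However, $A$ also has only $O((\log k)^s)$ values in each ball of radius $j$. This lets us replace $A$ by a function with small supremum, for which the Cauchy--Schwarz inequality forces many close pairs.

Until Section~\ref{sec:finish} we assume that $M\ge\sqrt k$.

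\subsection{Restriction to a Random Subcube}
Put $\gamma=\varepsilon/(4t)$, and let $\kappa$ be the least integer with $\binom\kappa j\ge k^\gamma M$. Let $Q=\F_2^\kappa$ be spanned by the first $\kappa$ basis vectors. Let $\Sigma$ be the set of vectors of weight $j$ in $Q$, and put $d=|\Sigma|/M$. Then
\begin{equation}\label{eq:par}
k^\gamma\le d\le2k^\gamma,\qquad d\le\kappa,\qquad M\le\kappa^j,\qquad \kappa d=O(k^{1-2\gamma}).
\end{equation}

We consider two random models. In the \emph{monomial model}, $x_0\in\F_{2^k}$ is uniform and $X_v=\{x\in Q:f(x_0+x)=v\}$ for each of the $M$ nonzero values $v$. These sets partition $Q$ unless $x_0\in Q$, which has probability $o(1)$. In the \emph{independent model}, each point of $Q$ is placed in one of $M$ sets $X_v$, uniformly and independently.

\begin{lemma}\label{lem:transfer}
Let $\Omega\subseteq Q$ have size $O(\kappa|\Sigma|)$, and let $\Phi$ be a real function of the sets $X_v\cap\Omega$ for three fixed values $v$. The expectations of $\Phi$ in the two models differ by at most $2^{-k^{1-\gamma}}\max|\Phi|$.
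\end{lemma}
\begin{proof}
Assume that $|\Phi|\le1$, and put $q=\lceil k^{1-\gamma}\rceil$. Let $\sigma$ be the set of pairs $(x,v)$ with $x\in X_v\cap\Omega$ and $v$ among the three values. M\"obius inversion gives $\Phi(\sigma)=\sum_{\sigma'\subseteq\sigma}c_{\sigma'}$ with $|c_{\sigma'}|\le2^{|\sigma'|}$. Let $\Phi_q$ be the sum of the terms with $|\sigma'|<q$. Then $\Phi=\Phi_q$ if $|\sigma|<q$, and otherwise
\[
|\Phi-\Phi_q|\le1+\sum_{i<q}2^i\binom{|\sigma|}{i}\le3^q\binom{|\sigma|}{q}.
\]
In the independent model, the right side has mean at most $(9\mathrm e|\Omega|/(Mq))^q\le4^{-q}$, by \eqref{eq:par}. Both $\Phi_q$ and $3^q\binom{|\sigma|}q$ are combinations of indicators of events $\sigma'\subseteq\sigma$ with $|\sigma'|\le q$, whose coefficients have absolute sum $k^{O(q)}=2^{o(k)}$. By Lemma~\ref{lem:weil}, their means in the two models differ by at most $2^{-k/2+o(k)}$.
\end{proof}

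\subsection{Pseudorandomness of the Preimage Sets}
Let $\mu$ be the uniform probability measure on $Q$. The inner product $\ip\cdot\cdot$, its norm $\|\cdot\|$ and the norm $\|\cdot\|_1$ are taken with respect to $\mu$. For matrices and operators, $\|\cdot\|$ is the spectral norm. Let $T_ih(x)$ be the average of $h(x+a)$ over all $a\in Q$ of weight $i$, and put
\[
S=T_j,\qquad T=T_{2s-j}\,S.
\]
These operators are commuting self-adjoint contractions. The value $Th(x)$ depends only on points within distance $2s$ of $x$.

Call a point $y$ \emph{regular} for $X\subseteq Q$ if the set $\{a\in\Sigma:y+a\in X\}$ has at most $6d$ elements, and at most $\sqrt d$ of them are nonzero in any given coordinate. Let $G$ be the set of $x$ such that all points within distance $j$ of $x$ are regular for every $X_v$. Define
\[
\nu_v=M\one_{X_v},\qquad \xi_v=\nu_v-1,\qquad \nu_v^*=\nu_v\one_G,\qquad \|h\|_{(v)}^2=\ip{\nu_v^*}{h^2}.
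\]
A point that is not regular for $X_v$ has no point of $G$ at distance $j$. Hence
\begin{equation}\label{eq:six}
S\nu_v^*\le6\quad\text{everywhere.}
\end{equation}

\begin{lemma}\label{lem:pseudo}
There are constants $c_0>0$ and $J\ge2$, with $J$ even, such that the following hold with probability $1-o(1)$ in both models. Put $\eta=k^{-c_0}$ and $\tau=2^{-\sqrt d/10}$.
\begin{enumerate}
\item[(P1)] $\mu(Q\setminus G)\le2^{-\sqrt d/2}$.
\item[(P2)] For all $y$ outside a set of measure at most $1/k$, and all $v$, the matrix $\Xi=\bigl(\xi_v(y+a+a')/|\Sigma|\bigr)_{a,a'\in\Sigma}$ has norm at most $d^{-1/4}$.
\item[(P3)] $|\ip{\nu_v^*-1}{\prod_{i=1}^9S^Jh_i}|\le M^{-6}\prod_{i=1}^9\|h_i\|_\infty$ for all $v$ and all $h_1,\dots,h_9$.
\item[(P4)] Let $v\ne v'$, $w_H(a_0)\le1$ and $\omega=1+\nu_{v'}(\cdot+a_0)$. Every $h$ with $\|h\|_\infty\le1/\tau$ satisfies
\[
\|Sh\|_{(v)}\le2\|Sh\|+\eta\|h/\sqrt\omega\|+\tau.
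\]
\end{enumerate}
\end{lemma}
\begin{proof}
Each property is obtained from Markov's inequality. Each random variable involved is a sum of $k^{O(\kappa)}$ terms, each bounded by $k^{O(\kappa)}$ and covered by Lemma~\ref{lem:transfer}. Its means in the two models therefore differ by at most $2^{-k^{1-\gamma}/2}$, which is smaller than every bound below. So we compute in the independent model.

\emph{(P1).} The two counts in the definition of regularity are binomial, with means $d$ and $dj/\kappa\le j$. So $y$ fails to be regular for $X_v$ with probability at most $(\mathrm e/6)^{6d}+\kappa(\mathrm ej/\sqrt d)^{\sqrt d}\le2^{-\sqrt d}$. Hence $\mathbb E\,\mu(Q\setminus G)\le k^{O(1)}2^{-\sqrt d}$.

\emph{(P2).} For a constant $m$, write $\tr\Xi^{2m}=|\Sigma|^{-2m}\sum\prod_i\xi_v(y+a_i+a_{i+1})$, summed over cyclic sequences $a_1,\dots,a_{2m}$ in $\Sigma$. A product has mean zero unless each of its points is repeated, so that it involves $b\le m$ distinct points. Its mean is then at most $M^{2m-b}$. There are $O(|\Sigma|^{b+1})$ such sequences, because a repeated point determines $a_{i+1}$ from $a_i$. Thus $\mathbb E\tr\Xi^{2m}=O(|\Sigma|d^{-m})$ and $\Pr(\|\Xi\|>d^{-1/4})=O(|\Sigma|d^{-m/2})$. For a large enough constant $m$, this is at most $1/(Mk^2)$.

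\emph{(P3).} Let $|h_i|\le1$, and let $a_1,\dots,a_9$ be independent steps of the random walk $S^J$. Substitute $y=x+\sum_ia_i$ in the average of $\xi_v(x)\prod_ih_i(x+a_i)$. For fixed $y$, the factor $h_i$ no longer depends on $a_i$. Nine applications of the Cauchy--Schwarz inequality give
\[
\Bigl|\Bigl\langle\xi_v,\prod_iS^Jh_i\Bigr\rangle\Bigr|^{512}\le
\mathbb E_{y,a^0,a^1}\prod_{\iota\in\{0,1\}^9}\xi_v\Bigl(y+\sum_ia_i^{\iota_i}\Bigr),
\]
where $a_i^0,a_i^1$ are independent copies of $a_i$. Over the random partition, the product has mean zero unless two of its points coincide. The walk $S^J$ is most likely to end at its starting point, since $J$ is even, and it does so with probability $O(\kappa^{-jJ/2})=O(M^{-J/2})$. So the right side, which is nonnegative, has mean $O(M^{512-J/2})$. For a large enough constant $J$, it is at most $M^{-7\cdot512}$ for all $v$ with probability $1-o(1)$. Property (P1) allows us to replace $\nu_v$ by $\nu_v^*$.

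\emph{(P4).} Fix a third value $w\notin\{v,v'\}$ and put $X=X_v\cup X_w$. Let $H$ be the set of points that are regular for $X\cup(X_{v'}+a_0)$ when both bounds in the definition are tripled. Then $G\subseteq H$. Viewing functions as diagonal matrices, put
\[
\mathcal B=\sqrt{\omega\one_H}\;S\,(\nu_v-\nu_w)\one_H\,S\;\sqrt{\omega\one_H}.
\]
We show that $\|\mathcal B\|\le\eta^2$ with high probability.

Condition on $X$ and $X_{v'}$. This fixes $H$ and $\omega$, while the signs of $\nu_v-\nu_w$ on $X$ remain independent and uniform. For $x,x'\in X\cap H$, define the symmetric weight
\[
\mathcal K(x,x')=M\sum_{y\in H}S(x,y)\,\omega(y)\,S(y,x').
\]
Let $m=2\kappa$. The conditional mean of $\tr\mathcal B^m$ is the total weight of the closed walks of length $m$ in $X\cap H$ that visit every vertex an even number of times. Here the weight of a walk is the product of the weights of its steps. By the definition of $H$, for every $x$ and every coordinate $i$,
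\[
\sum_{x'}\mathcal K(x,x')=O(1),\qquad \mathcal K(x,x)=O(1/d),\qquad \sum_{x':\,x'_i\ne x_i}\mathcal K(x,x')=O(d^{-1/2}).
\]

Put $\zeta=d^{-1/6}$. Every set $Z\subseteq X\cap H$ with $|Z|\le m$ satisfies
\begin{equation}\label{eq:small}
\sum_{x,x'\in Z}\mathcal K(x,x')=O(d^{-1/2}|Z|\log m)\le\zeta^2|Z|.
\end{equation}
To see this, split $Z$ along a coordinate on which it is not constant, charge the weight between the parts to the points of the smaller part, and repeat within each part. A point is charged $O(d^{-1/2})$ at most $\log m$ times.

Now let $Z_0$ be the vertex set of one of our walks, and define
\[
Z_{i+1}=\Bigl\{x\in Z_i:\sum_{x'\in Z_i}\mathcal K(x,x')>\zeta\Bigr\}.
\]
The \emph{level} of $x$ is the largest $i$ with $x\in Z_i$. By \eqref{eq:small}, $|Z_{i+1}|\le\zeta|Z_i|$, so all levels are at most $l=6/\gamma$. Call a step \emph{new} if it enters a vertex not visited before, and \emph{old} otherwise. Call an old step \emph{light} if it does not lower the level. The possible light steps from any vertex have total weight at most $\zeta$.

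Suppose that the walk has $b$ light steps. It has at least $m/2$ old steps, since $|Z_0|\le m/2$. At most $|Z_1|\le\zeta m$ new steps raise the level. The walk is closed, so the number of steps that lower the level is at most the total rise, which is at most $l(b+\zeta m)$. Hence $m/2\le b+l(b+\zeta m)$, and so $b\ge m/(4l+4)$.

The new steps form a rooted plane tree, with children ordered by first visit. The total weight of all such embedded trees is at most $2^\kappa O(1)^m$. The tree determines $Z_0$ and the levels. Fix the tree and one of the $3^m$ ways of marking the steps as new, light or neither. Each new step is then forced, since it enters the next unvisited child. The choices for the old steps have total weight at most $O(1)^m\zeta^{m/(4l+4)}$. Therefore $\mathbb E\tr\mathcal B^m\le k^{-3c_0m}$ for some constant $c_0>0$. It follows that, with probability $1-o(1)$, we have $\|\mathcal B\|\le\eta^2$ for all $v,v',w,a_0$.

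If $h$ is supported on $G$, testing $\mathcal B$ on $h/\sqrt\omega$ gives
\[
\|Sh\|_{(v)}^2\le\ip{\nu_w}{(Sh)^2}+\eta^2\|h/\sqrt\omega\|^2.
\]
The average of $\nu_w$ over $w\notin\{v,v'\}$ is at most $2$, so (P4) holds for such $h$ without the term $\tau$. For general $h$, the part $h'$ outside $G$ has $\|h'\|\le2^{-\sqrt d/4}/\tau=o(\tau)$ by (P1), and $\|Sh'\|_{(v)}\le\sqrt6\,\|h'\|$ by \eqref{eq:six}. This proves (P4).
\end{proof}

From now on, fix a partition $(X_v)$ of $Q$ satisfying (P1)--(P4).

\subsection{Replacing a Preimage Set by the Whole Subcube}
Property (P3) concerns functions that have been averaged $J$ times. We use (P4) to extend it to functions that have been averaged once.

\begin{lemma}\label{lem:approx}
There are constants $c_1,C_1>0$ with the following property. Let $k^{-c_1}\le\delta\le1/2$, let $R\in\{S,T\}$, and let $v$ be a value. Suppose that $|u|\le1$, or that $|u|\le\nu_{v'}^*$ for some $v'\ne v$. Put $\alpha=\|u\|_1+M^{-2}$. Then some function $h$ satisfies
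\[
\|h\|^2\le\delta^{-C_1}\alpha,\qquad \ip{1+\nu_v^*}{(Ru-S^Jh)^2}\le\delta^2\alpha.
\]
\end{lemma}
\begin{proof}
Let $D=\lceil(C/\delta)^J\rceil$ for a large constant $C$, and put $\delta_0=D^{-1/J}$. Choose $c_1$ so small that $D\le d^{1/4}$ and $\eta D^2\le1$. Put $P=(1-S^J)^D$. Then
\[
\|P\|\le1,\qquad\|SP\|\le\delta_0,\qquad 1-P=S^J\psi(S)\ \text{ with }\ \|\psi(S)\|\le D,
\]
where $\psi$ is a polynomial. Since $P$ multiplies supremum norms by at most $2^D$, (P4) applies to all functions below.

Take $h=\psi(S)Ru$. By \eqref{eq:six}, $\|Ru\|^2\le\|Su\|^2\le6\alpha$, so $\|h\|^2\le6D^2\alpha$. This gives the first inequality. The difference $Ru-S^Jh=RPu$ is an average of functions $SP\tilde u$, where $\tilde u=u(\cdot+a_0)$ and $w_H(a_0)\le1$. It is therefore enough to bound $\|SPu\|$ and $\|SP\tilde u\|_{(v)}$ by $O(\delta_0\sqrt\alpha)$, with absolute constants.

Put $y=SPu$. If $|u|\le1$, then $\|y\|\le\delta_0\sqrt\alpha$. Otherwise, the Cauchy--Schwarz inequality and (P4) for the value $v'$ give
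\[
\|y\|^2=\ip u{SPy}\le\sqrt\alpha\,\|SPy\|_{(v')}\le\sqrt\alpha\,\bigl((2\delta_0+\eta)\|y\|+\tau\bigr),
\]
so again $\|y\|=O(\delta_0\sqrt\alpha)$. Take $\omega$ as in (P4), with any $v'\ne v$ if $|u|\le1$. Then $|\tilde u|\le\omega$, and
\[
\|P\tilde u/\sqrt\omega\|\le\|\tilde u/\sqrt\omega\|+\|(1-P)\tilde u\|\le\sqrt\alpha+D\sqrt{6\alpha}.
\]
Applying (P4) to $P\tilde u$ gives $\|SP\tilde u\|_{(v)}=O(\delta_0\sqrt\alpha)$.
\end{proof}

\begin{definition}
Let $W_v\subseteq Q$ be sets with $\sum_v\one_{W_v}\le\Gamma$, and put $\theta_v=S^J\one_{W_v}$. A family $(F_v)$ is \emph{$\Gamma$-admissible} if $\|F_v\|_\infty\le\Gamma$ for all $v$ and
\[
F_v=\theta_v\sum_{v'}\theta_{v'}\,Ru_{vv'},
\]
where $R\in\{S,T\}$, $|u_{vv}|\le1$, $|u_{vv'}|\le\nu_{v'}^*$ for $v'\ne v$, and $\sum_{v,v'}\|u_{vv'}\|_1\le\Gamma$.
\end{definition}

\begin{lemma}\label{lem:count}
There is a constant $c_2>0$ such that, for $\Gamma=k^{c_2}$ and any three $\Gamma$-admissible families, $\sum_v\ip{\nu_v^*-1}{F_vF_v'F_v''}$ is negligible.
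\end{lemma}
\begin{proof}
Write $\|F\|_*=\sum_v\ip{1+\nu_v^*}{|F_v|}$. Apply Lemma~\ref{lem:approx} to every $u_{vv'}$, obtaining $h_{vv'}$ and $\alpha_{vv'}$ with $\sum\alpha_{vv'}\le2\Gamma$. By \eqref{eq:six}, $\sum_{v,v'}\ip{1+\nu_v^*}{\theta_v\theta_{v'}}\le7\Gamma^2$. By the Cauchy--Schwarz inequality, replacing every $Ru_{vv'}$ by $S^Jh_{vv'}$ therefore changes $F$ by at most $4\delta\Gamma^2$ in $\|\cdot\|_*$.

Next, set $h_{vv'}$ to zero wherever $|h_{vv'}|>\delta^{-C_1-1}$. The removed part has $\|\cdot\|_1$-norm at most $\delta\alpha_{vv'}$, so by \eqref{eq:six} this costs at most $14\delta\Gamma$ more. We obtain a family $\hat F$ with
\[
\|F-\hat F\|_*\le18\delta\Gamma^2,\qquad\|\hat F_v\|_\infty\le\Gamma\delta^{-C_1-1}.
\]

Do this for $F,F',F''$ with $\delta_1=\Gamma^{-6}$, $\delta_2=\Gamma^{-6}\delta_1^{C_1+1}$ and $\delta_3=\Gamma^{-6}(\delta_1\delta_2)^{C_1+1}$, respectively. These are at least $k^{-c_1}$ if $c_2$ is small. Replacing the three factors in this order changes the sum by $O(\Gamma^{-2})$. The new sum has $M^4$ terms of the form in (P3). So it is at most $M^{-2}(\delta_1\delta_2\delta_3)^{-C_1-1}$ in absolute value, which is negligible if $c_2$ is small.
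\end{proof}

\subsection{Sets with Few Values in Each Ball}
Put $\Lambda=(2t\log k+1)^s$. In this subsection, $A\subseteq G$ is a set with two properties.
\begin{enumerate}
\item[(A1)] Points of $A$ at distance at most $2s$ lie in the same $X_v$.
\item[(A2)] Every ball of radius $j$ meets at most $\Lambda$ of the sets $A\cap X_v$.
\end{enumerate}
Define
\[
g_v=M\one_{A\cap X_v}\le\nu_v^*,\qquad g=\sum_vg_v,\qquad K=\|g\|_1=M\mu(A).
\]
Our aim is to bound $K$ by a constant. Let $U_v$ be the support of $Sg_v$. By (A2) and \eqref{eq:six},
\begin{equation}\label{eq:basic}
\sum_v\one_{U_v}\le\Lambda,\qquad Sg_v\le6,\qquad Sg\le6\Lambda,\qquad K\le6\Lambda.
\end{equation}
We first show that further averaging does not spread the functions $g_v$ thinly.

\begin{lemma}\label{lem:spread}
Fix $c>0$ and a nonempty product $R$ of factors $S$ and $T$. Put $\beta=k^{-c}$ and $m_{R,\beta}=\sum_v\min(Rg_v,\beta)$. Then $\|m_{R,\beta}\|_1$ and $\ip g{m_{S^2T,\beta}}$ are negligible, with constants that may also depend on $c$ and $R$.
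\end{lemma}
\begin{proof}
For $a,a'\in\Sigma$ we have $g_v(y+a+a')\le\nu_v(y+a+a')\one_{U_v}(y+a)\one_{U_v}(y+a')$. Averaging over $a,a'$ shows that, outside the exceptional set of (P2),
\[
S^2g_v\le(S\one_{U_v})^2+d^{-1/4}S\one_{U_v}.
\]
At these points $m_{S^2,\beta}\le(\sqrt\beta+d^{-1/4})\Lambda$, and elsewhere $m_{S^2,\beta}\le6\Lambda$. This proves the first claim for $R=S^2$.

For any $R$, put $U_v'=\{SRg_v\ge\beta^{1/4}\}$. In the average of $Rg_v(y+a+a')$, separate the pairs for which both $y+a$ and $y+a'$ lie in $U_v'$. Since $Rg_v\le6$, this gives
\[
S^2Rg_v\le6(S\one_{U_v'})^2+2S\min(SRg_v,\beta^{1/4}).
\]
Using $\min(6x^2,\beta)\le\sqrt{6\beta}\,x$ and $\sum_v\one_{U_v'}\le6\Lambda\beta^{-1/4}$, we obtain the pointwise bound
\begin{equation}\label{eq:step}
m_{S^2R,\beta}\le15\Lambda\beta^{1/4}+2S\,m_{SR,\beta^{1/4}}.
\end{equation}
Induction now gives the first claim for $R=S^i$, for every $i\ge2$ and every $c$.

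In general $R=T_1^bS^i$ with $i\ge1$. Put $R'=ST_{j-1}^b$. By concavity, $\|m_{R,\beta}\|_1\le\|m_{R'R,\beta}\|_1$. The step distributions of $R'R$ and $S^{b+i+1}$ differ by $O(1/\kappa)$ in total variation. Hence $\|m_{R,\beta}\|_1\le\|m_{S^{b+i+1},\beta}\|_1+O(K/\kappa)$, which is negligible.

The second claim follows from \eqref{eq:step} with $R=T$, the first claim, and $Sg\le6\Lambda$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $B=2^{(\log k)^{2/3}}$. Every function $h$ with $\|h\|_\infty\le B$ satisfies
\begin{align}
\ip g{(Th)^2}&\le\Lambda\|Th\|^2+O(\Lambda/B),\label{eq:s1}\\
\ip g{(Th)^2}&\le2\Lambda\|T(g-h)\|^2+12K+O(\Lambda/B).\label{eq:s2}
\end{align}
\end{lemma}
\begin{proof}
A negligible quantity remains negligible when multiplied by fixed powers of $B$ and $\Lambda$. Let $\phi_v=S\one_{\{Sg_v\ge B^{-3}\}}$. By \eqref{eq:basic},
\begin{equation}\label{eq:phi}
0\le\phi_v\le\min(1,B^3S^2g_v),\qquad\sum_v\phi_v\le\Lambda,\qquad\sum_v\ip{g_v}{1-\phi_v}\le\Lambda B^{-3}.
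\end{equation}
Take $\Gamma$ from Lemma~\ref{lem:count} and put $\beta=\Gamma^{-1/2}$. Let $W_v$ be the set where $Rg_v\ge\beta$ for some nonempty product $R$ of at most $J+2$ factors $S$ and $T$. Then $\sum_v\one_{W_v}=O(\Lambda/\beta)$. Put $\theta_v=S^J\one_{W_v}$ and $\chi_v=1-\one_{W_v}$, so that $1-\theta_v=S^J\chi_v$.

For each of these products, $\chi_vRg_v\le\min(Rg_v,\beta)$. Hence self-adjointness, \eqref{eq:phi} and Lemma~\ref{lem:spread} show that the sums
\begin{equation}\label{eq:negl}
\sum_v\ip{g_v+\phi_v}{1-\theta_v+T\chi_v},\qquad\sum_v\ip{Tg_v}{1-\theta_v},\qquad\sum_v\ip{\phi_v}{T(g\chi_v)}
\end{equation}
are negligible. In particular, the last one is at most $B^3\ip g{m_{S^2T,\beta}}$.

Define
\[
F_v=\theta_v^2\phi_v,\qquad Y_v=\theta_v\sum_{v'\ne v}\theta_{v'}\,T(g_{v'}\one_{W_v}),\qquad Z_v=\theta_v^2\,T(h\one_{W_v}).
\]
The families $F$, $Y$ and $Z/B$ are $\Gamma$-admissible. For $Y$, this uses $Y_v\le Tg\le6\Lambda$ and $\sum_{v,v'}\|g_{v'}\one_{W_v}\|_1=O(K\Lambda/\beta)$. Expanding the square and applying Lemma~\ref{lem:count} gives
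\begin{equation}\label{eq:compare}
\sum_v\ip{g_v}{F_v(Y_v-Z_v)^2}\le\sum_v\ip{\nu_v^*}{F_v(Y_v-Z_v)^2}\le\sum_v\ip{\phi_v}{(Y_v-Z_v)^2}+O(1/B).
\end{equation}
We remove the cutoffs by means of the pointwise bounds
\begin{align*}
|Th-Z_v|&\le2B(1-\theta_v+T\chi_v),\\
|T(g-g_v)-Y_v|&\le6\Lambda(1-\theta_v)+\sum_{v'}(1-\theta_{v'})Tg_{v'}+T(g\chi_v).
\end{align*}

By (A1), $Y_v$ vanishes on $A\cap X_v$. So, by \eqref{eq:phi} and \eqref{eq:negl}, the left side of \eqref{eq:compare} equals $\ip g{(Th)^2}+O(\Lambda/B)$. By the same estimates, the last sum in \eqref{eq:compare} differs negligibly from
\[
\sum_v\ip{\phi_v}{(T(g-h)-Tg_v)^2}\le2\Lambda\|T(g-h)\|^2+2\sum_v\|Tg_v\|^2.
\]
Since $\sum_v\|Tg_v\|^2\le6K$, this proves \eqref{eq:s2}. The same argument with $Y_v$ replaced by $0$ proves \eqref{eq:s1}.
\end{proof}

\begin{lemma}\label{lem:density}
For $k$ large, $\mu(A)\le7/(2M)$.
\end{lemma}
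\begin{proof}
Let $L=2\lceil(\log k)^{3/5}\rceil$. Then $\Lambda L^{-2s}=o(1)$, while $\Lambda2^{O(L)}\le B$. Let $\rho$ be the even polynomial of degree $2L-2$ defined by
\[
\rho(\sin\vartheta)=\Bigl(\frac{\sin L\vartheta}{L\sin\vartheta}\Bigr)^2.
\]
It satisfies $\rho(0)=1$, $\rho(1)=0$ and $0\le\rho(\lambda)\le\min(1,(L\lambda)^{-2})$ on $[-1,1]$. The polynomial $\pi=(1-\rho^s)^{2j}$ is therefore divisible by $\lambda^{4j}$ and has $\pi(1)=1$. On $[-1,1]$,
\[
0\le\pi\le1,\qquad\lambda^{2s}(1-\pi(\lambda)^2)\le4jL^{-2s}.
\]
Put $\Pi=\pi(T_1)$. The step distributions of $T$ and $T_1^{2s}$ differ by $O(1/\kappa)$ in total variation. Hence
\begin{equation}\label{eq:filter}
\|T-T_1^{2s}\|=O(1/\kappa),\qquad\|T(1-\Pi^2)\|=O(L^{-2s}).
\end{equation}

We check that $\Pi g$, $\Pi^2g$ and $(1-\Pi^2)^2Tg$ are bounded by $B$. The operator $T_1^{3j}$ is a convex combination of the $T_i$ with $i\le3j$. For $i\ge j$, we have $T_ig\le2T_{i-j}Sg\le12\Lambda$. For $i<j$, more than $j$ of the $3j$ steps must lower the weight, so the coefficient of $T_i$ is $O(\kappa^{-j})$, while $g\le M\le\kappa^j$. Thus $T_1^{3j}g=O(\Lambda)$. A polynomial of degree $O(L)$ that is bounded by $1$ on $[-1,1]$ has coefficients of absolute sum $2^{O(L)}$. So all three functions are bounded by $\Lambda2^{O(L)}\le B$.

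Let $y=T(g-\Pi^2g)$ and $h=(1-\Pi^2)y$, so that $\|y\|^2=\ip g{Th}$. The Cauchy--Schwarz inequality, \eqref{eq:s1} and \eqref{eq:filter} give
\[
\|y\|^4\le K\ip g{(Th)^2}=O\bigl(K\Lambda L^{-4s}\|y\|^2+\Lambda^2/B\bigr).
\]
Hence $\Lambda\|y\|^2=O(K\Lambda^2L^{-4s}+\Lambda^2B^{-1/2})=o(K+1)$. Now \eqref{eq:s2}, applied to $\Pi^2g$, yields
\[
\ip g{T\Pi^2g}^2\le K\ip g{(T\Pi^2g)^2}\le K\bigl(12K+o(K+1)\bigr).
\]
On the other hand, $T_1^s\Pi g$ has mean $K$, so \eqref{eq:filter} gives
\[
\ip g{T\Pi^2g}=\ip{\Pi g}{T\Pi g}\ge\|T_1^s\Pi g\|^2-O(B^2/\kappa)\ge K^2-o(1).
\]
The last two displays imply that $K\le\sqrt{12}+o(1)<7/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:finish}
\begin{proof}
Let $p$ be the parity map of an $(f,t)$-FCC with redundancy $r$. If $r>2t\log k$, then $2^{r/2}$ exceeds both $M$ and $V(r,t)$, and \eqref{eq:lower} holds. So assume that $r\le2t\log k$.

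Suppose first that $M<\sqrt k$. Then some ball of radius $1$ contains $M$ different values. For a monomial, this follows from Lemma~\ref{lem:weil} applied to $M$ basis vectors, because $M^{-M}>M2^{-k/2}$. For a random function, a fixed ball fails with probability at most $M(1-1/M)^k=o(1)$. The corresponding $M$ parities have pairwise distance at least $2t-1$. Hence $2^r\ge MV(r,t-1)$, which implies \eqref{eq:lower}.

Now let $M\ge\sqrt k$. For a monomial, choose $x_0\notin Q$ such that (P1)--(P4) hold. For a random function, take $x_0=0$; the properties then hold with probability $1-o(1)$. For $z\in\F_2^r$, put
\[
A_z=\{x\in G:\ d_H(p(x_0+x),z)\le t-s\}.
\]
Two points of $A_z$ at distance at most $2s$ have codewords at distance at most $2t$, so (A1) holds. The parity of each point of $A_z$ is within distance $t-j$ of one of the $V(r,j-s)\le\Lambda$ words within distance $j-s$ of $z$. Two points that share such a word and lie in one ball of radius $j$ have codewords at distance at most $2t$, and hence equal values. So (A2) holds. By Lemma~\ref{lem:density},
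\[
\mu(G)\,V(r,t-s)=\sum_z\mu(A_z)\le\frac{7\cdot2^r}{2M}.
\]
Since $\mu(G)\ge7/8$, this is \eqref{eq:lower}, which completes the proof.
\end{proof}

\section{Optimal Redundancy}

In this section we combine the two bounds.

\begin{theorem}\label{thm:main}
Fix $1\le s\le t$ and $0<\varepsilon<1$. Let $3\le M\le k^{\min(2s,t)-\varepsilon}$, and if $s\ge2$ assume also that $M\ge k^{2s-2+\varepsilon}$. Then
\[
r^*(k,t,M)=\log M+(t-s)\log\log M+O(1).
\]
The same formula gives $r_f(k,t)$ for every monomial mapping on $\F_{2^k}$ with $M$ nonzero values, in every basis. It also gives $r_f(k,t)$ for a fraction $1-o(1)$ of all functions from $\F_2^k$ to a set of size $M$.
\end{theorem}
\begin{proof}
For bounded $k$ all the quantities are bounded, so let $k$ be large. For the upper bound take $E=M+1$. Use $r_f(k,t)\le N(E,2t)$ from~\cite{lenz} if $s=1$ and Theorem~\ref{thm:upper} if $s\ge2$, and then apply \eqref{eq:N}. For the lower bound, \eqref{eq:lower} first gives $r\ge\log M-2$. Hence $V(r,t-s)=\Omega((\log M)^{t-s})$, and a second use of \eqref{eq:lower} gives the formula.
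\end{proof}

If $M=k^{a+o(1)}$, where $0<a<t$ and $a$ is not an even integer, then the theorem applies with $s=\lceil a/2\rceil$. This is the statement in the abstract. It also measures the loss of the function-distance-matrix construction of~\cite{lenz}, whose parities depend only on the function value.

\begin{corollary}
For a monomial mapping as in Theorem~\ref{thm:main}, the best FCC whose parity depends only on $f(x)$ has redundancy $r_f(k,t)+(s-1)\log\log M+O(1)$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:weil}, for $k$ large any two nonzero values occur on messages at distance $1$. So the best such redundancy lies between $N(M,2t)$ and $N(M+1,2t)$. Now use \eqref{eq:N}.
\end{proof}

\begin{example}
Let $m$ divide $k$, and let $n=(2^k-1)/(2^m-1)$. Then $f(x)=x^n$ is the norm from $\F_{2^k}$ to $\F_{2^m}$, and $M=2^m-1$. Take $t=5$ and $k=m\lceil2^{m/a}\rceil$, so that $M=k^{a-o(1)}$ as $m\to\infty$. In every basis,
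\[
r_f(k,5)=\begin{cases}
m+4\log m+O(1),&0<a<2,\\
m+3\log m+O(1),&2<a<4,\\
m+2\log m+O(1),&4<a<5.
\end{cases}
\]
The upper bound $N(M+1,10)$ of~\cite{lenz} is $m+4\log m+O(1)$ in all three ranges. The Plotkin-type bound of~\cite{source} is suited to large $t$. Over $\F_2$ it is at most $4t+2-k(1-1/M)$, which is negative here for large $m$.
\end{example}

\section{Conclusion}
For binary FCCs and fixed $t$, we determined the worst-case redundancy of functions with $k^{a+o(1)}$ values up to an additive constant, provided that $0<a<t$ and $a$ is not an even integer. The coefficient of the second-order term drops by one each time $a$ passes an even integer. In this range, monomial mappings are worst-case functions up to an additive constant, and a change of basis alters their redundancy by $O(1)$ bits. Our results do not describe the transitions at even $a$ or as $a$ approaches $t$, and the encoder of Theorem~\ref{thm:upper} is not explicit. We leave these questions open, together with the cases of growing $t$ and of larger alphabets.

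\end{document}
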